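# The Price of Lookback in Calibration with Checking Rules

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study forecasting with $k$ outcomes when the checking rules may inspect the last $m\ge1$ forecasts and outcomes. We show that the logarithm of the number of rounds needed for $\ell_1$ calibration error $\varepsilon$ is of order $m\min\{k\log(1/\varepsilon),\ \varepsilon^{-2}\log k\}$. The bounds match up to constants outside the range $k=\varepsilon^{-2+o(1)}$, and up to a logarithmic factor inside it. With many outcomes, a single remembered round therefore raises the cost from the known $k^{\Theta(1/\varepsilon)}$ to $k^{\Theta(1/\varepsilon^2)}$. Calibration over $T$ rounds is possible if and only if $k^m=T^{o(1)}$. For fixed $k$, each remembered round adds exactly $k-1$ to the exponent of $1/\varepsilon$. Lookback also creates a superpolynomial gap between adaptive and oblivious adversaries.

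## 1 Introduction

Suppose a weatherman is well calibrated: it rains on about 30% of the days on which he announces 30%, and likewise for every other announcement. A reader who keeps yesterday's newspaper may still catch him out. Perhaps it rains half of the time when he announces 30% *after having announced 80% the day before*. How long must the weatherman work before he can pass every check of this kind? What if the reader keeps $m$ newspapers?

Calibration goes back to Dawid [4], and Foster and Vohra [10] showed that a randomized forecaster can achieve it on every sequence. Checks that select rounds according to the history are called *checking rules* [12, 15]. Foster, Rakhlin, Sridharan and Tewari [9] asked how rich a family of such rules can be, and what determines the rate of convergence. For rules that look back $m$ rounds, their covering argument shows that $(1/\varepsilon)^{O(km)}$ rounds suffice. We know of no better upper bound for this family. We also know of no lower bound beyond those for $m=0$ and the count $k^m$ of outcome strings.

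Without lookback, covering arguments are now known to be wasteful. Dagan et al. [3] improved on them for two outcomes. Peng [13] showed that a number of rounds polynomial in $k$ suffices at any fixed accuracy (see also [6]). Fishelson and Mohri [7] obtained $k^{O(1/\varepsilon)}$, and Zou proved that $k^{(2+o(1))/\varepsilon}$ is the answer for large $k$; we refer to Tang [16] for an account of that result.

We determine the effect of lookback. With many outcomes, the number of rounds becomes $k^{\Theta(m/\varepsilon^2)}$. For $k\le\varepsilon^{-2+\gamma}$ with fixed $\gamma>0$, the covering bound has the right exponent up to a constant (Theorem 2). It follows that calibration is possible exactly when $m\log k=o(\log T)$. This corrects the remark after Lemma 13 of [9] that logarithmic lookback permits polynomial convergence. For fixed $k$ and $m$ we find the exact cost of lookback relative to classical calibration (Theorem 4). Finally, for large $k$ and $m\ge1/\varepsilon$, an oblivious adversary can force only $k^{\Theta(m/\varepsilon)}$ rounds (Theorem 5).

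The lower bounds use the forecaster's own announcements as a memory. Consider $m=1$ and large $k$. Nature can oblige each forecast to spell out a name for the preceding forecast, so that forgetting is affordable only on about an $\varepsilon$ fraction of the rounds. Nature can also run a separate hard instance after each forecast value, so that this value must be followed by $k^{\Omega(1/\varepsilon)}$ different ones. The number of forecasts in use is thus multiplied by $k^{\Omega(1/\varepsilon)}$ for about $1/\varepsilon$ rounds in a row.

Several ingredients are borrowed. The hard instance run after each forecast uses Peng's randomly labeled trees and Zou's averaging of fresh tests, as described in [16]. The upper bound uses the harmonic weights of [7]. Preserving an error by playing a constant outcome comes from Qiao and Valiant [14]. Forcing honest forecasts with forecast-dependent tests appears in Collina et al. [2].

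## 2 Notation

We write $[n]=\{1,\dots,n\}$. The probability simplex in $\mathbb R^k$ is $\Delta_k$, and outcomes are identified with its vertices $e_1,\dots,e_k$. The norm $\|\cdot\|$ is the $\ell_1$ norm. For a set $O$ of outcomes, $f(O)=\sum_{i\in O}f_i$. Logarithms are natural unless indicated. The letters $c,C$ denote positive absolute constants whose values may change, and $\varepsilon_0$ is a sufficiently small absolute constant. By a volume comparison, $\Delta_k$ has a $\delta$-net of size at most $(5/\delta)^{k-1}$ for $\delta\le1$.

## 3 The Setting

The game has $k\ge2$ outcomes. In each round $t=1,\dots,T$,

- the forecaster chooses $f_t\in\Delta_k$ and, simultaneously, Nature chooses an outcome $x_t$;
- both choices are revealed.

Both sides may randomize and use the whole past. Nature is *oblivious* if it chooses all outcomes before the game starts. The *window* of round $t$ is
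$$w_t=\big((f_s,x_s):\max\{1,t-m\}\le s<t\big).$$
A *class* is a maximal set of rounds sharing the same pair $(w_t,f_t)$. The *total* of a set $S$ of rounds is $\sum_{t\in S}(x_t-f_t)$.

**Definition 1.** The calibration error with lookback $m$ is
$$\mathrm{Err}_T=\sum_{\text{classes }S}\Big\|\sum_{t\in S}(x_t-f_t)\Big\|.$$
Let $T_m(k,\varepsilon)$ be the least $T\ge1$ for which some forecaster guarantees $\mathbb E\,\mathrm{Err}_T\le\varepsilon T$ against every Nature. Define $T^{\rm obl}_m(k,\varepsilon)$ in the same way for oblivious Nature.

For $m=0$ this is the usual $\ell_1$ calibration error. Merging classes can only decrease the sum. Moreover,
$$\sum_t\langle h_t,x_t-f_t\rangle\le \mathrm{Err}_T\quad\text{whenever } h_t\in[-1,1]^k\text{ is constant on each class.}\tag{1}$$
Let $\mathbf R_T=\sup_\phi\|\frac1T\sum_t\phi(w_t,f_t)(f_t-x_t)\|$ be the metric of [9] for the family of all binary rules $\phi$ with lookback $m$. Then
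$$\mathrm{Err}_T/(2k)\le T\,\mathbf R_T\le \mathrm{Err}_T.\tag{2}$$
So all our upper bounds apply to $\mathbf R_T$, and the two metrics are equivalent for fixed $k$.

In the lower bounds, $p_t$ denotes the law from which Nature draws $x_t$. The following lemma and (2) are proved in Section 7.

**Lemma 1.**

*(a) Given disjoint sets of rounds, there is an outcome $i$ with the following property. Adding further rounds with outcome $i$ to these sets never reduces the sum of the norms of their totals by more than a factor $2k$.*

*(b) Let $A$ be a linear map with $\|Az\|\le\|z\|$. Suppose $\chi_t\in\{0,1\}$ and $\chi_tAp_t$ are determined before round $t$ and agree in rounds with equal windows. Then $\mathbb E\sum_t\chi_t\|A(f_t-p_t)\|\le\mathbb E\,\mathrm{Err}_T$.*

*(c) Suppose that, for some set $O$, the number $p_t(O)$ lies in $[1/4,3/4]$ and agrees in rounds with equal windows. Then the expected number of classes is at most $3\,\mathbb E\,\mathrm{Err}_T$. If also $\mathbb E\,\mathrm{Err}_T\le\varepsilon T$ with $\varepsilon<1/3$, then $m\le3\varepsilon T$.*

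*(d) $T_m(k,\varepsilon)$ is nondecreasing in $k$.*

## 4 The Number of Rounds

Define
$$\Lambda(k,\varepsilon)=\min\{k,\varepsilon^{-2}\}\,\big(1+|\log(k\varepsilon^2)|\big).$$

**Theorem 2.** *For all $k\ge2$, $m\ge1$ and $0<\varepsilon\le\varepsilon_0$,*
$$c\,m\,\Lambda(k,\varepsilon)\ \le\ \log T_m(k,\varepsilon)\ \le\ C\,m\min\Big\{k\log\frac1\varepsilon,\ \frac{\log k}{\varepsilon^2}\Big\}.$$
*Error $\varepsilon T$ is attainable whenever $\log T$ is at least the right-hand side.*

The two sides differ by a factor $O(\log(1/\varepsilon))$ at most. For any fixed $\gamma>0$,
$$T_m(k,\varepsilon)=\begin{cases}(1/\varepsilon)^{\Theta(km)}&\text{if }k\le\varepsilon^{-2+\gamma},\\ k^{\Theta(m/\varepsilon^2)}&\text{if }k\ge\varepsilon^{-2-\gamma}.\end{cases}$$
The upper bound consists of Lemmas 6 and 8. The lower bound is proved in Section 6.

**Corollary 3.** *Let $k\ge2$ and $m\ge1$ depend on $T$. Expected error $o(T)$ is attainable if and only if $m\log k=o(\log T)$. For fixed $k$, expected error $T^{1-\Omega(1)}$ is attainable if and only if $m$ is bounded.*

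*Proof.* Both "if" parts follow from the upper bound in Theorem 2. For the first converse, note that $\Lambda(k,\varepsilon)/\log k\to\infty$ as $\varepsilon\to0$, uniformly in $k$. Indeed, $\Lambda$ is at least $k\log(1/\varepsilon)$ for $k\le1/\varepsilon$, at least $1/\varepsilon$ for $1/\varepsilon\le k\le\varepsilon^{-3}$, and at least $\log k/(3\varepsilon^2)$ for larger $k$. The second converse follows from $\log T\ge cm\log(1/\varepsilon)$. □

In particular, if $k=2$ and $m$ is any fixed positive multiple of $\log T$, Nature can keep $\mathbb E\,\mathbf R_T$ bounded away from zero.

For fixed $k$ and $m$ we can say more.

**Theorem 4.** *Fix $k\ge2$ and $m\ge1$, and put $\tilde\varepsilon=\varepsilon\log^4(1/\varepsilon)$. For all sufficiently small $\varepsilon$,*
$$\tilde\varepsilon^{-(k-1)m}\,T_0(k,\tilde\varepsilon)\ \le\ T_m(k,\varepsilon)\ \le\ 2k^m(10/\varepsilon)^{(k-1)m}\,T_0\big(k,\varepsilon/(8k)\big).$$
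*Hence the exponents $\tau_m=\limsup_{\varepsilon\to0}\log T_m(k,\varepsilon)/\log(1/\varepsilon)$ satisfy*
$$\tau_m=\tau_0+(k-1)m .$$

The proof, in Section 7, does not require knowing $\tau_0$. For two outcomes, the bounds of [3] give $m+2.19<\tau_m<m+3$.

**Theorem 5.** *Let $m\ge1$, $0<\varepsilon\le\varepsilon_0$ and $k\ge\varepsilon^{-2}$. Then*
$$c\,\frac{m\log k}{\varepsilon}\ \le\ \log T^{\rm obl}_m(k,\varepsilon)\ \le\ C\Big(\frac m\varepsilon+\frac1{\varepsilon^2}\Big)\log k .$$
*In particular, $T_m(k,\varepsilon)=T_m^{\rm obl}(k,\varepsilon)^{\Theta(1/\varepsilon)}$ when $k\ge\varepsilon^{-3}$ and $m\ge1/\varepsilon$.*

The two bounds are Lemmas 9 and 15. We leave open the oblivious exponent for $m\ll1/\varepsilon$, and the logarithmic factor in Theorem 2 near $k=\varepsilon^{-2}$.

## 5 Upper Bounds

### 5.1 Few Outcomes

The first bound is the covering argument of [9], written in the minimax form of [11].

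**Lemma 6.** *Error $\varepsilon T$ is attainable whenever $\log T\ge Cmk\log(1/\varepsilon)$.*

*Proof.* Restrict the forecasts to an $(\varepsilon/2)$-net of size $Q\le(10/\varepsilon)^{k-1}$. There are at most $K=2(Qk)^mQ$ possible pairs $(w_t,f_t)$. The game is now finite, so it suffices to answer each mixed strategy of Nature. Forecast the net point nearest to the conditional mean $p_t$ of $x_t$.

For each possible pair and each coordinate, the corresponding sum of $x_t-p_t$ is a martingale. The variances of these $kK$ martingales add up to at most $T$. Hence $\mathbb E\,\mathrm{Err}_T\le\varepsilon T/2+\sqrt{kKT}$. □

### 5.2 Many Outcomes

We need the following form of the guarantee of Fishelson and Mohri [7]. A proof is included in Section 7.

**Lemma 7.** *Let $N\ge2$ and $y_1,\dots,y_N\in\Delta_k$. There are fixed distributions $\mu_s$ on $\{0,\dots,s-1\}$, and points $u_a\in\Delta_k$ depending only on $y_1,\dots,y_{a-1}$, such that for every $n\le N$,*
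$$\sum_a\Big\|\sum_{s\le n}\mu_s(a)(y_s-u_a)\Big\|\le\frac{CN\log k}{\log N}.$$

**Lemma 8.** *Error $\varepsilon T$ is attainable whenever $\log T\ge Cm\varepsilon^{-2}\log k$.*

*Proof.* Put $\theta=\varepsilon/11$ and $L=\lceil m/\theta\rceil$. Choose $N=k^{O(1/\varepsilon)}$ so that $N\ge2/\theta$ and the bound in Lemma 7 is at most $\theta N$.

Divide time into episodes of $L$ rounds. In each round the forecaster draws a *ticket*, described below. The *node* visited in a round is the list of tickets and outcomes from the earlier rounds of its episode.

Each node divides its own visits into stages $j=0,1,\dots$. Stage $j$ consists of $N$ batches of $2^j$ visits. It runs a fresh copy of Lemma 7, with $y_s$ the average outcome in batch $s$. On a visit in batch $s$, the forecaster draws $a\sim\mu_s$ afresh and forecasts $u_a$. The ticket is $(j,a)$.

After the first $m$ rounds of an episode, the node and ticket determine the class. So $\mathrm{Err}_T$ is at most $2m\lceil T/L\rceil$ plus the sum of the norms of the totals over all (node, ticket) pairs.

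Consider a node with $n$ visits, of which $n_j$ fall in stage $j$. Stage lengths double, so $\sum_j\sqrt{n_j}\le5\sqrt n$. First replace the indicator of each ticket by its probability. Stage $j$ then contributes at most $2^j(\theta N+2)\le2\theta2^jN$, where the term $2$ accounts for an unfinished batch. If the node gets past stage $0$, the full lengths of its started stages add up to at most $3n$. Otherwise it contributes at most $2n\le2\sqrt{Nn}$. In either case its contribution is at most $6\theta n+2\sqrt{Nn}$.

For a given ticket and coordinate, the effect of this replacement is a martingale $Z_t$. Its conditional variances are bounded by the increments of $V_t$, the total probability given so far to that ticket at that node. The conditional mean increment of $Z_t^2/\sqrt{V_t}$ is at most $(V_t-V_{t-1})/\sqrt{V_t}$, with $0/0=0$. Thus $\mathbb E[Z_T^2/\sqrt{V_T}]\le2\,\mathbb E\sqrt{V_T}$, and Cauchy–Schwarz gives $\mathbb E|Z_T|\le\sqrt2\,\mathbb E\sqrt{V_T}$. The sum over tickets and coordinates is at most
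$$\sqrt2\,k\,\mathbb E\sum_j\sqrt{Nn_j}\le10k\,\mathbb E\sqrt{Nn}.$$

A node has at most $Nk$ children per stage. The square roots of their visit counts therefore add up to at most $5\sqrt{Nkn}$. By induction on depth, the sum of $\sqrt n$ over all nodes is at most $(5\sqrt{Nk})^L\sqrt T$. For $T\ge L$ we conclude that
$$\mathbb E\,\mathrm{Err}_T\le10\theta T+11k\sqrt N\,(5\sqrt{Nk})^L\sqrt T .$$
This is at most $\varepsilon T$ once $T\ge(11k/\theta)^2N(25Nk)^L=k^{O(m/\varepsilon^2)}$. □

### 5.3 Oblivious Nature

The previous forecaster makes a new random choice in every round, and pays a factor $N$ each time. Against a fixed sequence, one random time scale can serve all rounds. Predicting at a random scale goes back to Drucker [5], and the entropy increment below is in the spirit of [13].

**Lemma 9.** $\log T^{\rm obl}_m(k,\varepsilon)\le C\big(m\varepsilon^{-1}\log(k/\varepsilon)+\varepsilon^{-2}\log k\big)$.

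*Proof.* Put
$$\theta=\varepsilon/13,\qquad L=\lceil m/\theta\rceil,\qquad Q=\lceil1/\theta\rceil,\qquad D=\lceil8\theta^{-2}\log k\rceil .$$
Play $P=Q2^D(Qk)^L$ episodes of $L$ rounds. Draw $u$ uniformly from $\{0,\dots,D-1\}$ and set $b_j=2^u(Qk)^{L-j}$.

A round has *type* $y\in[k]^j$ if $y$ is the string of earlier outcomes in its episode. Split the rounds of type $y$ into consecutive *runs* of length $b_j$, except that the first run has a uniformly random length in $[b_j]$. In each run, forecast the average outcome of the preceding run of that type. In the first run, forecast $e_1$.

Call a run of type $y$ *cut* if, for some proper prefix $y'$ of $y$, its episodes meet more than one run of type $y'$. An uncut run with $j\ge m$ lies inside one class. Therefore
$$\mathrm{Err}_T\le2mP+2\,\#\{\text{rounds in cut runs}\}+\sum_{\text{runs}}\|\text{total}\|.$$

Given $u$, the types of length $j'$ have at most $P/b_{j'}$ boundaries between runs in expectation. Each boundary cuts at most one run of each extending type. So the expected number of rounds in cut runs with types of length $j$ is at most
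$$\sum_{j'<j}\frac P{b_{j'}}k^{j-j'}b_j=P\sum_{j'<j}Q^{j'-j}\le2\theta P .$$
The first two runs and the last run of all types of length $j$ contribute at most $6k^jb_j\le6\theta P$ to the last sum.

For the remaining runs, fix a type with outcomes $z_1,\dots,z_n$, and extend this sequence periodically. It does not depend on the forecaster's coins. Let $A_b(s)$ be the average of $z_{s+1},\dots,z_{s+b}$. Each position is a boundary with probability $1/b$, where $b=b_j$. Given $u$, the expected contribution of these runs is thus at most $\sum_{s=1}^n\|A_b(s+b)-A_b(s)\|$. Writing $H$ for entropy, Pinsker's inequality gives
$$\tfrac18\|A_b(s+b)-A_b(s)\|^2\le H(A_{2b}(s))-\tfrac12H(A_b(s))-\tfrac12H(A_b(s+b)).$$
After averaging over $s$, the right-hand side telescopes in $u$. The mean squared distance is therefore at most $8\log k/D\le\theta^2$, and the expected contribution is at most $\theta n$. Altogether, $\mathbb E\,\mathrm{Err}_T\le13\theta T$ for $T=PL$. □

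## 6 Lower Bounds

### 6.1 Many Outcomes

**Lemma 10.** *Let $R\ge6$, $B\ge2$ and $d\ge2$ be integers with $d$ even, and let $0<\delta\le1/8$. Suppose $4d+800R^2B\le k$ and $R\varepsilon\le10^{-5}$. Then $T=T_m(k,\varepsilon)$ satisfies*
$$1+\log T\ \ge\ \frac m2\min\Big\{\frac{\delta R\log B}{80\,\varepsilon},\ \frac d4\log\frac1\delta\Big\}.$$

Put $b=\lceil m/2\rceil$, so that $2b-1\le m$. We may assume $T\le\delta^{-db/4}$, since otherwise the lemma holds. We now describe Nature's strategy.

**Blocks and contexts.** Divide time into blocks of $b$ rounds. The *record* of a complete block is its list of $b$ forecasts. The first block is preceded by an empty record. The *context* of a round is the record of the previous block, followed by the earlier forecasts of the current block.

**Names.** We need $T$ codewords in $(\Delta_d)^b$ with pairwise $\ell_1$ distances greater than $\delta b$. Put $D=db/2$, and take a maximal subset of $[0,1]^D$ with pairwise distances greater than $\delta D/2$. A ball of that radius has volume at most $(e\delta)^D$. The subset therefore has at least $(e\delta)^{-D}\ge\delta^{-db/4}\ge T$ points. Replacing each coordinate $z$ by the pair $\frac2d(z,1-z)$ gives the codewords.

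Whenever a block is preceded by a record that has no name yet, Nature assigns that record an unused codeword as its permanent *name*.

**Trees.** Put $M=200RB$. Number the visits to each context $1,2,\dots$. Visits $2^e,\dots,2^{e+1}-1$ form *epoch* $e$ of that context. Each epoch of each context has its own $B$-ary tree of depth $R$. Every vertex of depth $r\ge1$ carries an independent hidden label, uniform on $\{r\}\times[M]$. Visit $2^e+j$ is assigned leaf number $\lfloor jB^R/2^e\rfloor$, counting from zero on the left.

**Outcomes.** An outcome has three components. The first is a flag that marks the last round of each block. The second is a fresh fair coin. The third lies in the disjoint union of $[d]$ and $[R]\times[M]$. In the $i$-th round of a block it is drawn as follows.

- With probability $1/2$, it is drawn from $a_i$, where $(a_1,\dots,a_b)$ is the name of the previous record.
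- For each $r\in[R]$, with probability $\lambda=1/(2R)$, Nature *selects depth $r$*. It then shows the label at depth $r$ on the path to the current leaf.

This uses $4(d+RM)\le k$ outcomes. The flags ensure that the window determines the context.

Fix a forecaster with $\mathbb E\,\mathrm{Err}_T\le\varepsilon T$. A *group* is a maximal set of rounds with the same context and forecast. Groups are unions of classes. Lemma 1(c), applied to the coin, gives
$$\mathbb E\,\#\{\text{groups}\}\le3\varepsilon T.\tag{3}$$
Let $n_t$ be the number of rounds in the whole game with the context of round $t$, and let $n'_t$ be the size of its group. The quantity
$$I=\sum_{t=1}^T\log\frac{n_t}{n_t'}$$
measures how much the forecasts add to their contexts. The names keep it small, and the trees make it large.

**Lemma 11.** $\mathbb E\,I\le4\varepsilon T(1+\log T)/(\delta b)$.

*Proof.* Let $Af\in\mathbb R^d$ list the probabilities that $f$ gives to the third components in $[d]$. In the $i$-th round of a block, $Ap_t=a_i/2$. Call a complete block *faulty* if the sum of $\|A(f_t-p_t)\|$ over it exceeds $\delta b/4$, and *sound* otherwise. By Lemma 1(b), the number $F$ of faulty blocks satisfies $\mathbb EF\le4\varepsilon T/(\delta b)$.

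In a sound block, the list of vectors $2Af_t$ is within $\delta b/2$ of the name of the previous record. So all sound blocks with the same record are preceded by the same record.

Suppose $t<T$ does not end a block. Every round with the context of round $t+1$ follows a round in the group of $t$, so $n_{t+1}\le n'_t$. Since $n_1=1$, telescoping gives
$$I\le\sum_{t<T\text{ ending a block}}\log\frac{n_{t+1}}{n'_t}.$$
A faulty block contributes at most $\log T$. Suppose a record occurs in $\alpha\ge1$ sound blocks and $\beta$ faulty ones. At the end of each of these sound blocks, $n_{t+1}\le\alpha+\beta$ and $n'_t\ge\alpha$. Together they contribute at most $\alpha\log(1+\beta/\alpha)\le\beta$. Hence $I\le F(1+\log T)$. □

**Lemma 12.** $\mathbb E\,I\ge TR\log B/20$.

*Proof.* Consider the vertices on the path to the leaf of round $t$, and all their siblings to the right. Let $G_t$ be the set of outcomes whose third component is the label of one of these right siblings. None of these siblings has been on a path yet, so their labels are independent of the play up to and including $f_t$. Therefore
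$$\mathbb E\,f_t(G_t)\le B/M.\tag{4}$$
Testing a group $S$ with the vector $|S|^{-1}\sum_{t\in S}\mathbf 1_{G_t}$ gives
$$\Big\|\sum_{s\in S}(x_s-f_s)\Big\|\ge\frac1{|S|}\sum_{t,s\in S}x_s(G_t)-\sum_{t\in S}f_t(G_t).\tag{5}$$

Call rounds $t<s$ *separated* if they have the same group and epoch but different leaves. Let $r(t,s)$ be the first depth at which their paths differ. If Nature selects this depth in round $s$, then $x_s(G_t)=1$.

Let $z_s$ count the earlier rounds separated from $s$. Let $y_s$ count those among them for which depth $r(t,s)$ is selected in round $s$. Given the past and $f_s$, the variable $y_s\in[0,z_s]$ has mean $\lambda z_s$ and variance at most $\lambda z_s^2$. Put
$$P_S=\sum_{s\in S}z_s,\qquad Y_S=\sum_{s\in S}(y_s-\lambda z_s).$$
The double sum in (5) is at least $\lambda P_S+Y_S$.

Follow the quantity $\sum_S(Y_S/|S|)^2$ as the game proceeds. When round $s$ becomes the $j$-th member of its group, we have $z_s<j$. So this quantity rises by at most $\lambda$ in conditional expectation, and its final expectation is at most $\lambda T$. By Cauchy–Schwarz and (3),
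$$\mathbb E\sum_S|Y_S|/|S|\le T\sqrt{3\lambda\varepsilon}.$$
Sum (5) over the groups, use (4), and multiply by $2/\lambda=4R$. This yields
$$\mathbb E\sum_S\frac{2P_S}{|S|}\le T\Big(4R\varepsilon+\sqrt{24R\varepsilon}+\frac{4RB}M\Big)\le0.04\,T.\tag{6}$$

We now bound the same sum from below. Fix a context with $n$ visits. For a group $S$ in this context, let $S_e$ be its part in epoch $e$, and $S_{e,l}$ its part at leaf $l$ of that epoch. Then
$$2P_S=\sum_e|S_e|^2-\sum_{e,l}|S_{e,l}|^2 .$$
One of the last two epochs contains at least $n/3$ visits. For that epoch, Cauchy–Schwarz gives $\sum_S|S_e|^2/|S|\ge n/9$. Each leaf receives at most $1+n/B^R$ visits, so
$$\frac1{|S|}\sum_{e,l}|S_{e,l}|^2\le1+\min\Big\{|S|,\frac n{B^R}\Big\}\le1+\frac{|S|}{B^R}+\frac{|S|\log(n/|S|)}{R\log B}.$$
The last step uses $\min\{1,z/h\}\le1/h+\log z/\log h$ for $z\ge1$ and $h>1$, which follows from concavity of the logarithm. Summing over all contexts,
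$$\sum_S\frac{2P_S}{|S|}\ge\frac T9-\#\{\text{groups}\}-\frac T{B^R}-\frac I{R\log B}.$$
Combine this with (3), (6) and $B^R\ge64$. We obtain
$$\frac{\mathbb E\,I}{R\log B}\ge T\Big(\frac19-3\varepsilon-\frac1{64}-0.04\Big)\ge\frac T{20}.\qquad□$$

*Proof of Lemma 10.* Lemmas 11 and 12 give $1+\log T\ge\delta bR\log B/(80\varepsilon)$, and $b\ge m/2$. □

### 6.2 Two Outcomes

A small alphabet has no room for the trees. Instead we force the window to remember a long string of outcomes. Most rounds then fall in different classes.

**Lemma 13.** *Suppose Lemma 1(c) applies and $\mathbb E\,\mathrm{Err}_T\le\varepsilon T$ with $\varepsilon\le1/12$. Let $(a_t)$ be random letters, each taking any given value with probability at most $\rho\le3/4$ given the earlier letters. Let a fixed function of $w_t$ guess the string $(a_{t-m-n},\dots,a_{t-m-1})$. Call $t$ good if this string is defined and at most $n/100$ of its letters are guessed wrongly. If the expected number of good rounds is at least $T/2$, then $T\ge\rho^{-n/2}/2$.*

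*Proof.* Fix $t<t'$ and reveal the letters in order. The two strings agree on a specified set of at least $0.98n$ positions with probability at most $\rho^{0.98n}$. There are at most $e^{0.1n}$ such sets. So the strings are within Hamming distance $n/50$ with probability at most $\rho^{n/2}$.

Two good rounds with the same window have strings this close. The expected number of classes is therefore at least $T/2-T^2\rho^{n/2}/2$. It is also at most $3\varepsilon T\le T/4$. □

**Lemma 14.** *For $\varepsilon\le\varepsilon_0$, $\ \log T_m(2,\varepsilon)\ge cm\log(1/\varepsilon)$.*

*Proof.* Treat outcomes as bits and forecasts as numbers. Put $r=\lfloor\frac12\log_2(1/\varepsilon)\rfloor$, and represent the words in $\{0,1\}^r$ by equally spaced points spanning $[1/4,3/4]$. Let $U(f)$ be the word whose point is nearest to $f$.

For $t\le m$ let $p_t=1/2$. For $t>m$, Nature forms a word from $U(f_{t-m})$ by putting $x_{t-m}$ in front and dropping the last bit. It takes $p_t$ to be the point of this word. Round $t$ *deviates* if $U(f_t)$ is a different word. In that case the $\ell_1$ distance between the distributions $f_t$ and $p_t$ is at least $2^{-r-1}$. If $\mathbb E\,\mathrm{Err}_T\le\varepsilon T$, Lemma 1(b) bounds the expected number of deviations by $2\sqrt\varepsilon\,T$.

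If $s>rm$ and none of the rounds $s,s-m,\dots,s-(r-1)m$ deviates, then $U(f_s)=(x_{s-m},\dots,x_{s-rm})$. For $t>(r+1)m$, the $m$ forecasts in $w_t$ thus provide a guess as in Lemma 13, with $n=rm$ and $a_t=x_t$.

One deviation spoils at most $r$ words of $r$ bits, and each word appears in at most $m$ windows. So one deviation causes at most $rn$ wrong guesses. The expected number of rounds that are not good is therefore at most
$$(r+1)m+200r\sqrt\varepsilon\,T\le T/2,$$
where we used $m\le3\varepsilon T$ and $\varepsilon\le\varepsilon_0$. Lemma 13 gives $T\ge(4/3)^{rm/2}/2$. □

*Proof of the lower bound in Theorem 2.* For $k<10^{12}$ we have $\Lambda\le C\log(1/\varepsilon)$, so Lemmas 14 and 1(d) suffice. For larger $k$, apply Lemma 10 with $d=2\lfloor k/16\rfloor$. Its condition on $k$ holds whenever $1600R^2B\le k$.

If $k\varepsilon^2\ge1$, take
$$R=\lfloor10^{-5}/\varepsilon\rfloor,\qquad B=\lfloor k/(1600R^2)\rfloor\ge3k\varepsilon^2,\qquad \delta=1/8.$$
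The two terms in the minimum are at least $c\varepsilon^{-2}\log(3k\varepsilon^2)$ and $ck$. Both are at least $c\Lambda$.

If $k\varepsilon^2<1$, take
$$R=\lfloor10^{-5}\sqrt k\rfloor,\qquad B=2,\qquad \delta=(k\varepsilon^2)^{1/4}/8.$$
The two terms are at least $ck(k\varepsilon^2)^{-1/4}$ and $ck\log(1/\delta)$. Again both are at least $c\Lambda$.

Finally, $T\ge1/(3\varepsilon)$ by Lemma 1(c), so $1+\log T\le2\log T$. □

### 6.3 Oblivious Nature

An oblivious Nature cannot read the forecasts. Calibration still forces each forecast to retain what an earlier one knew. We use the familiar fact that a forecast calibrated conditionally on another has no larger squared loss (see [8]).

**Lemma 15.** *For $\varepsilon\le\varepsilon_0$ and $k\ge\varepsilon^{-2}$, $\ \log T^{\rm obl}_m(k,\varepsilon)\ge cm\varepsilon^{-1}\log k$.*

*Proof.* Put $r=\lfloor10^{-4}/\varepsilon\rfloor$, and choose an even $K\ge k^{1/4}$ with $rK^2\le k$. Let the letters $a_t$, $t\in\mathbb Z$, be uniform on $[K]$, and let $i_t$ be uniform on $[r]$, all independent. The outcome is the triple $x_t=(a_t,i_t,a_{t-i_tm})$. Suppose $\mathbb E\,\mathrm{Err}_T\le\varepsilon T$. Lemma 1(c) applies to the parity of $a_t$.

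For $f\in\Delta_k$ and $i\in[r]$, let $f^i\in\mathbb R^K$ be $r$ times the vector of probabilities that the last two components equal $(i,a)$, $a\in[K]$. Given the letters, the past and $f_t$, the mean of $x^i_t$ is $e_{a_{t-im}}$. Let $g^i_t$ be the Euclidean projection of $f^i_t$ onto $\Delta_K$, and set $g^0_t=e_{a_t}$. Define
$$L_i=\mathbb E\sum_{t=1}^T\|g^i_t-e_{a_{t-im}}\|_2^2,\qquad\text{so that } L_0=0 .$$
For $t>m$, write $g=g^i_t$, $g'=g^{i-1}_{t-m}$ and $z=e_{a_{t-im}}$. Convexity and the projection inequality give
$$\|g-z\|_2^2-\|g'-z\|_2^2\le2\langle g-g',g-z\rangle\le2\langle g-g',f^i_t-z\rangle .$$
In expectation, the last $z$ may be replaced by $x^i_t$. The vector $g-g'\in[-1,1]^K$ is determined by the class of round $t$. Sum over $t>m$ and $i\le j$, and apply (1). The first $m$ rounds add at most $2m$ for each $i$, so
$$L_j\le2rm+2r\varepsilon T\le8r\varepsilon T\qquad(j\le r).$$

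Guess $a_{t-jm}$ by a largest coordinate of $g^j_t$. A wrong guess has squared loss at least $1/2$. A full window thus guesses $n=rm$ consecutive letters, and the expected number of wrong guesses over all windows is at most $16nr\varepsilon T$. The expected number of rounds that are not good is at most $m+1600r\varepsilon T\le T/2$. Lemma 13 with $\rho=1/K$ gives $T\ge K^{rm/2}/2$. □

## 7 Proofs

**Proof of Lemma 1 and of (2).** (a) The coordinates of a total add up to zero, so its norm is twice the sum of their positive parts. For some $i$, the positive parts of the $i$-th coordinates therefore add up to at least $1/(2k)$ times the sum of the norms. Further rounds with outcome $i$ cannot decrease these coordinates. The rule that selects the classes with positive $i$-th coordinate gives the left inequality in (2). The right one is the triangle inequality.

(b) Apply (1) to $h_t=\chi_tA^{\top}\mathrm{sign}(A(p_t-f_t))$ and take expectations.

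(c) Condition on the play up to the forecast $v$ that creates a class, and write $\pi=p_t(O)$. Consider the running sum of $x_t(O)-v(O)$ over this class. If $v(O)\le\pi$, its positive part is a submartingale. After the first round this positive part has mean $\pi(1-v(O))\ge3/16$. If $v(O)>\pi$, the same bound holds for the negative part. The norm of the total is at least twice the absolute value of the sum. So each created class contributes at least $3/8$ in expectation. For the last claim, the first $\min\{m,T\}$ windows have different lengths, whence $\min\{m,T\}\le3\varepsilon T<T$.

(d) Run a forecaster for the larger alphabet, and move the mass of the extra outcomes to outcome $1$. This merges classes and does not increase norms. □

**Proof of Lemma 7.** Let $h=\sum_{j\le N}1/j$. Set $\mu_s(a)=1/(h(s-a))$ for $1\le a<s$, and give the remaining probability to $a=0$. Then $\sum_{s\le N}\mu_s(0)=N/h$, so $a=0$ contributes at most $2N/h$. For $1\le a\le n$, define
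$$P_a=\sum_{s<a}\frac{y_s}{a-s},\qquad F_a=\sum_{a<s\le n}\frac{y_s}{s-a}.$$
Put $u_0=u_1=e_1$, and $u_a=P_a/\|P_a\|$ for $a\ge2$. The contribution of $a\ge1$ is
$$\frac1h\big\|F_a-\|F_a\|u_a\big\|\le\frac2h\|F_a-P_a\|.$$
Each coordinate of $F_a-P_a$ is a discrete Hilbert transform. For $1<q\le2$, the map $(z_s)\mapsto(\sum_{s\ne a}z_s/(s-a))_a$ has norm $\pi\cot\frac{\pi(q-1)}{2q}\le4/(q-1)$ on $\ell_q(\mathbb Z)$ [1]. Hölder's inequality with $q=1+1/\log(3k)$ gives
$$\sum_{a\le n}\|F_a-P_a\|\le(nk)^{1-1/q}\,\frac4{q-1}\,n^{1/q}\le Cn\log k .$$
Since $h\ge\log N$, the lemma follows. □

**Proof of the upper bound in Theorem 4.** Let $n=T_0(k,\varepsilon/(8k))$, and take a forecaster attaining this value. If Nature stops it early, its expected error is at most $\varepsilon n/4$. Otherwise Nature could finish the $n$ rounds with the outcome from Lemma 1(a) and violate its guarantee.

For each window, run successive fresh copies of this forecaster on the rounds with that window. Round all forecasts to an $(\varepsilon/2)$-net. The number $W$ of possible windows is at most $2k^m(10/\varepsilon)^{(k-1)m}$. In $T=Wn$ rounds, at most $2W$ copies are started. For each started copy, the rest of the game acts as a Nature that may stop early. Hence $\mathbb E\,\mathrm{Err}_T\le\varepsilon T/2+2W\varepsilon n/4=\varepsilon T$. □

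**Proof of the lower bound in Theorem 4.** We make the window hold a random address, and play a separate classical game at each address.

*The classical game.* Let $n=T_0(k,\tilde\varepsilon)-1\ge1$. Let $V$ be the largest minimax expected error for $m=0$ over the horizons $1,\dots,n$, attained at horizon $n_0$. Then $V\ge\tilde\varepsilon n$.

Nature has a single randomized strategy that forces expected error $3V/4$ in $n_0$ rounds against every forecaster. To obtain it, apply the minimax theorem with forecasts restricted to a $V/(4n_0)$-net. Then let Nature round the forecasts it sees. Rounding increases the error by at most $V/4$.

Suppose a forecaster facing this strategy may quit early. It could instead finish with a nearly optimal forecaster for the remaining rounds, at expected cost arbitrarily close to at most $V$. So its expected error on stopping is at least
$$V\big(3/4-\mathbb P(\text{it quits before completing }n_0\text{ rounds})\big).\tag{7}$$

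*Addresses.* Let $r$ be the largest integer with $k^r\le\tilde\varepsilon^{-(k-1)}$. Put $\ell=mr+1$ and $W=k^{mr}$, so that $\ell=\Theta(\log(1/\varepsilon))$ for fixed $k,m$.

The distributions with all coordinates at least $(1-1/\ell)/k$ form a copy of $\Delta_k$ scaled by $1/\ell$. Put $\delta=c_k\tilde\varepsilon/\ell^2$, with $c_k\le1$ a small constant depending only on $k$. A grid in this copy supplies points $\pi(j,u)$, for $j\in[\ell]$ and $u\in[k]^r$, that are more than $2\delta$ from each other and from the vertices.

A forecast within $\delta$ of $\pi(j,u)$ has *phase* $j$ and *word* $u$. Any other forecast has phase $0$ and a fixed default word. For $s\le0$ set $f_s=x_s=e_1$. In round $t$, Nature looks at the phase $j$ of $f_{t-1}$.

- If $j<\ell$, then $p_t=\pi(j+1,u)$. Here $u$ is the word of $f_{t-m}$ with $x_{t-1}$ put in front and the last letter dropped.
- If $j=\ell$, the round *visits the address* formed by the words of $f_{t-m},\dots,f_{t-1}$. On the first $n_0$ visits to an address, Nature plays an independent copy of the classical strategy. On later visits it plays the constant outcome that Lemma 1(a) provides for that copy.

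There are $W$ addresses. A round *deviates* if $\|f_t-p_t\|>\delta$ and it is not one of the first $n_0$ visits to an address. Let $F$ be the number of deviations.

Lemma 1(b) controls the deviations with $j<\ell$. At an address, group the visits by forecast, and let $\eta$ be the resulting final error. The error after the first $n_0$ visits was at most $2k\eta$. The later vectors $x_t-f_t$ all have the same sign pattern, so their norms add up to at most $(2k+1)\eta$. The values $\eta$ add up to at most $\mathrm{Err}_T$. Hence
$$\mathbb EF\le3k\,\mathbb E\,\mathrm{Err}_T/\delta.\tag{8}$$

*Most addresses are visited often.* Assume $T\ge T_*:=302(\ell+1)Wn$. An *attempt* starts in round $t$ if $f_{t-1}$ has phase $0$. If rounds $t,\dots,t+\ell-1$ do not deviate, round $t+\ell$ visits an address that is a fixed rearrangement of $x_t,\dots,x_{t+mr-1}$.

Define the *aim* of the attempt to be the address given by these outcomes. If a deviation occurs or the game ends, use fresh uniform letters in place of the subsequent outcomes. If fewer than $300Wn$ attempts start, append fictitious ones with uniform aims. Given the earlier aims, each address is the next aim with probability at least
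$$\big((1-1/\ell)/k\big)^{\ell-1}\ge1/(3W).$$
Its count among the first $300Wn$ aims thus dominates a binomial variable of mean $100n$. By Chebyshev's inequality, this count is below $2n$ with probability at most $1/50$.

Divide time into stretches of $\ell+1$ rounds. Suppose a stretch has no deviation and none of the first $n_0$ visits to any address. The phase then advances cyclically, so an attempt starts in the stretch. Hence at least $300Wn-F$ attempts start in the first $301Wn$ stretches, and all of them have time to finish. Each deviation ends at most one attempt. So all but $2F$ of the first $300Wn$ attempts visit their aims. The expected number of addresses with fewer than $n$ visits is therefore at most $W/50+2\,\mathbb EF/n$.

*Conclusion.* If $\mathbb EF>Wn/10$, then (8) gives $\mathbb E\,\mathrm{Err}_T\ge\delta Wn/(30k)$. Otherwise, in expectation at most $W/4$ addresses have fewer than $n_0$ visits. For each address, the rest of the game acts as a randomized forecaster that may quit. Then (7) and Lemma 1(a) give $\mathbb E\,\mathrm{Err}_T\ge WV/(4k)$. In both cases,
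$$\mathbb E\,\mathrm{Err}_T\ge\delta Wn/(30k)\qquad\text{for all }T\ge T_*.\tag{9}$$

Suppose that $T_m(k,\varepsilon)\le T_*$. Repeat a forecaster attaining $T_m(k,\varepsilon)$ until the horizon $T$ lies in $[T_*,2T_*]$. Each restart adds at most $2m\le6\varepsilon T_m(k,\varepsilon)$ to the error, by Lemma 1(c). So
$$\mathbb E\,\mathrm{Err}_T\le7\varepsilon T\le C\ell\varepsilon Wn.$$
This contradicts (9) for small $\varepsilon$, because $\delta/(\ell\varepsilon)=c_k\log^4(1/\varepsilon)/\ell^3\to\infty$.

Therefore $T_m(k,\varepsilon)>T_*$. Since $W\ge k^{-m}\tilde\varepsilon^{-(k-1)m}$, $n\ge T_0(k,\tilde\varepsilon)/2$ and $\ell\to\infty$, the stated bound follows. The identity for $\tau_m$ follows by taking logarithms in the two bounds. □
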